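# Broadcast Bits versus Transmit Power in Large CDMA Systems with Joint Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much downlink signaling a decentralized power allocation needs in order to match a centralized one. The setting is uplink CDMA with $K$ users at a fixed load, Gaussian spreading, a common rate $\log(1+\beta)$ and joint decoding. The channels have a fixed number of paths with independent uniform phases. Their total energies are independent of their shapes and have a density bounded above and below on a compact interval of positive numbers. Each user knows its own channel and code, and hears $b$ bits broadcast by the base station. At any fixed confidence level, an explicit scheme brings the total power within $O(\sqrt K(1+b)^{-3/2}+1)$ of the centralized minimum. If the largest and smallest possible energies differ by a factor of at least $1+\beta$, no scheme does better, up to multiplicative and additive constants. A bounded excess then requires, and is achieved with, $\Theta(K^{1/3})$ bits. If that factor is close enough to one, the answer is $\frac12\log_2K+O(1)$ bits.

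## I. Introduction

In a multi-user uplink, the power that one terminal should spend depends on the channels of all the others. A base station that knows these channels can compute the cheapest allocation, but it then has to communicate it. Terminals that act on local information need no such message, but they may waste energy. The choice between the two designs depends on how much energy a given amount of signaling saves.

Bonneau, Debbah, Altman and Hjørungnes [1] met this question in their study of CDMA with frequency selective fading. With interference cancellation, the power of a user depends on its rank, and they proposed two ways to learn it. A user may read its rank from the quantile of its own channel energy, which costs nothing but is exact only in an infinite population. Alternatively, an arbitrator may announce a permutation, which costs $\log_2K!$ bits. This leaves open what the first method loses, and how many of the bits of the second are useful.

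We answer these questions for the optimum receiver. The benchmark is the minimum total power of the actual finite system, computed from all channels and codes. It is of order $K$. Under the assumptions of Sec. IV, which include bounded channel energies, the least excess achievable with $b$ broadcast bits is as follows, up to multiplicative and additive constants.

| Range of channel energies | Excess with $b$ bits | Bits for a bounded excess |
|---|---|---|
| $E_{\max}/E_{\min}\ge1+\beta$ | $\sqrt K\,(1+b)^{-3/2}$ | $\Theta(K^{1/3})$ |
| $E_{\max}/E_{\min}$ close to $1$ | $\sqrt K\,2^{-b}$ | $\frac12\log_2K+O(1)$ |

Thus a vanishing number of bits per user reduces the waste of the whole cell to the power of a bounded number of terminals. Channel hardening, whose effect on the powers was observed in [1], also changes the order of the signaling cost.

The exponent $3/2$ has a simple interpretation. With $b$ bits, the population can be described in about $b$ groups of $K/b$ users. Inside a group, ranks are uncertain by $\sqrt{K/b}$, so powers are wrong by $\sqrt{K/b}/K$. A joint decoder is sensitive only to accumulated errors, which amount to $(K/b)^{3/2}/K$ over a group. To prove this, we must control $2^K$ random capacity constraints, the critical ones with bounded error. The lower bound must also cover rules that differ from user to user.

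Sec. II reviews earlier work, and Sec. III lists our tools. Sec. IV gives the model, and Sec. V solves its non-atomic limit. The main theorems are stated in Sec. VI and proved in Secs. VII–IX. Sec. X concludes, and the longer proofs are in the Appendix.

## II. Related Work

Energy-efficient power control games for large CDMA systems are studied in [1]–[3]. These works derive allocations in the large-system limit. They do not quantify the value of a finite message.

For the scalar channel with fixed rates, the centralized optimum is due to Hanly and Tse [4], and its many-user limit to Caire, Müller and Knopp [5]. For random spreading, the closest result is that of Viswanath, Tse and Anantharam [6]. They show that water-filling over one's own fading is asymptotically optimal for the ergodic sum capacity. Their criterion is a single sum rate, whereas individual rate guarantees impose a constraint on every subset of users. Outage-free scalar schemes with local channel knowledge, and with some additional partial knowledge, are developed in [7], [8].

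Cummings *et al.* [9] introduced the length of a coordinator's broadcast as a complexity measure, and bounded it by broadcasting dual prices. Kang and Yu [10] showed that collision-free scheduling takes about $\log_2e$ common bits per active user. To our knowledge, the tradeoff between bits and excess power has not been determined before.

We borrow several ideas. The deterministic equivalent of Sec. V, and the boundedness of its bias under a non-degeneracy condition, are found in Hachem, Loubaton and Najim [11]. We derive the uniform version that we need by the Gaussian method described in [12]. The exponent $3/2$ corresponds to the small-ball exponent of integrated Brownian motion [13], through the link between small balls and quantization [14]. Neither result is used in our proofs. The sign rule of Sec. VIII is that of sigma-delta modulation.

## III. Probabilistic Notations and Tools

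We write $[i]=\{1,\dots,i\}$, $v_+=\max(v,0)$, and $\langle\mathbf u,\mathbf v\rangle=\frac1N\sum_nu_nv_n$ on $\mathbb R^N$. The vector $\mathbf q_S$ is $\mathbf q$ with its entries outside $S$ set to zero. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

Positive constants $c,C$ may change from line to line. They depend on the model and on the confidence level, but never on $K$ or $b$. A statement holds *typically* if, for every $\varepsilon'>0$, its constants can be chosen so that it has probability at least $1-\varepsilon'$ for all large $K$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and four standard facts. The first three are in [15, Chs. 5 and 8], and the last is in [16, Ch. 2].

**Fact 1 (Gaussian concentration).** If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\|F-\mathbb EF\|_{\psi_2}\le C\lambda$.

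**Fact 2 (Talagrand's comparison).** Let $0\in T\subset\mathbb R^K$, $X(0)=0$ and $\|X(\mathbf y)-X(\mathbf y')\|_{\psi_2}\le\lambda\|\mathbf y-\mathbf y'\|$ on $T$. Let $\boldsymbol\xi$ be standard Gaussian. With probability at least $1-2e^{-v^2}$,
$$\sup_T|X|\le C\lambda\Big(\mathbb E\sup_T\boldsymbol\xi\cdot\mathbf y+v\sup_T\|\mathbf y\|\Big).$$

**Fact 3 (symmetrization and chaining).** Let $Z_1,\dots,Z_K$ be independent, let $|\chi|\le1$, and let $B$ range over a class of sets of VC dimension $v$. The supremum over $B$ of the absolute deviation of $\sum_j\chi(Z_j)\mathbf 1\{Z_j\in B\}$ from its mean has expectation at most $C\sqrt{vK}$.

**Fact 4 (Kolmogorov–Rogozin).** In a sum of independent variables, suppose that $n$ terms each give mass at most $3/4$ to every interval of length $\lambda$. Then the sum gives mass at most $Cs/(\lambda\sqrt n)$ to every interval of length $s\ge\lambda$.

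## IV. Model

### A. Channel

We use the cyclic-prefix model of [1], with spreading length $N$ and $K=\lfloor\alpha N\rfloor$ users. The load $\alpha>0$, the number of paths $L\ge1$ and the noise variance $\sigma^2$ are fixed. User $k$ has path gains $\sqrt{E_k}\,\zeta_{k\ell}$, $0\le\ell<L$, where $\sum_\ell|\zeta_{k\ell}|^2=1$. Users are i.i.d., and we assume the following.

- **(A1)** The energy $E_k$ takes values in $[E_{\min},E_{\max}]\subset(0,\infty)$, where it has a density bounded above and away from zero.
- **(A2)** The shape $\boldsymbol\zeta_k$ is independent of $E_k$. Given their moduli, its entries have independent uniform phases.
- **(A3)** The code $\mathbf w_k$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries and is independent of the channel.

An example is i.i.d. Rayleigh multipath conditioned on $E_k\in[E_{\min},E_{\max}]$.

Put $\hat\zeta_{kn}=\sum_\ell\zeta_{k\ell}e^{-2\pi\mathrm in\ell/N}$, $d_{kn}=|\hat\zeta_{kn}|^2$ and $\mathbf g_k=(\hat\zeta_{kn}w_{kn})_{n\le N}$. Let $\mathbf G$ have columns $\mathbf g_k$. For $N\ge2L$,
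$$0\le d_{kn}\le L,\qquad\langle\mathbf d_k,\mathbf 1\rangle=1,\qquad\mathbb Ed_{kn}=1,\qquad\mathbb Ed_{kn}d_{kn'}\ge1/L.\tag{1}$$
For the last bound, averaging over the phases gives at least $1-\sum_{\ell\ne\ell'}|\zeta_{k\ell}\zeta_{k\ell'}|^2=\sum_\ell|\zeta_{k\ell}|^4$.

A user with transmit power $P_k$ has received level $q_k=P_kE_k/\sigma^2$. As at the equilibrium of [1], all users have the same rate $R=\log(1+\beta)$, with $\beta>0$ fixed. We call $\mathbf q$ *feasible* if this rate vector lies in the capacity region, that is,
$$f(\mathbf q_S)\ge R|S|\quad\text{for all }S,\qquad f(\mathbf y)=\log\det\Big(\mathbf I+\sum_ky_k\mathbf g_k\mathbf g_k^H\Big).\tag{2}$$

Let $D$ be the distribution function of the energy. The quantiles $U_k=D(E_k)$ are uniform on $[0,1]$, and $\kappa(x)=\sigma^2/D^{-1}(x)$ is positive, decreasing and bi-Lipschitz. The total power is
$$P(\mathbf q)=\sum_k\kappa(U_k)q_k,$$
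and $P^{\rm opt}$ denotes its minimum over the feasible vectors.

The index $k$ is the label of a user. The index $j$ is its rank by increasing energy, and $U_{(j)}$ is the corresponding quantile. Ranking does not change the joint law of shapes and codes.

### B. Signaling schemes

**Definition 1.** A *profile* gives each user a measurable rule that maps its own channel and code to a level $q_k\ge0$. Different users may have different rules. A *$b$-bit scheme* is a list of $2^b$ profiles. The base station observes all channels and codes, and broadcasts the index of one profile.

**Definition 2.** Fix $\varepsilon\in(0,1)$. The *excess power* $\Delta_K(b)$ is the infimum of those $\Delta$ for which some $b$-bit scheme produces, with probability at least $1-\varepsilon$, a feasible $\mathbf q$ with $P(\mathbf q)\le P^{\rm opt}+\Delta$.

## V. Asymptotic Capacity Expressions

### A. Deterministic equivalent

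Set $\theta_{\max}=2+\alpha R$ and $Q=\beta e^{\theta_{\max}+1}$. For $\mathbf y\in[0,Q]^K$ and $\mathbf u\in(0,\infty)^N$, define
$$W(\mathbf y,\mathbf u)=\sum_n(u_n-1-\log u_n)+\sum_j\log\big(1+y_j\langle\mathbf d_j,\mathbf u\rangle\big),\qquad\bar f(\mathbf y)=\min_{\mathbf u}W(\mathbf y,\mathbf u).$$
The function $W$ is strictly convex and coercive in the variables $\log u_n$. Its minimizer satisfies
$$\frac1{u_n}=1+\frac1N\sum_j\frac{y_jd_{jn}}{1+y_j\langle\mathbf d_j,\mathbf u\rangle}.\tag{3}$$
It therefore belongs to the deterministic set $\mathcal U$ of vectors for which $1/u_n$ lies in $[1,1+\alpha QL]$ and is a trigonometric polynomial of degree less than $L$ in $2\pi n/N$.

**Lemma 1.** For all shapes and all $\mathbf y\in[0,Q]^K$, the mean of $f(\mathbf y)$ over the codes is within $C$ of $\bar f(\mathbf y)$.

*Proof:* See Appendix A.

### B. The non-atomic problem

Put
$$h(\theta)=e^{-\theta}-1+\theta,\qquad\varphi(v)=\log(1+\beta e^v)-R,\qquad\psi=\min(\varphi,0),\qquad\tau=\frac\beta{1+\beta}.$$
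The function $\varphi$ is increasing and convex, with $\varphi(0)=0$ and $\varphi'(0)=\tau$. Taking $u_n\equiv e^{-\theta}$ in $W$ and minimizing over $S$ suggests the following problem for a function $p=\beta e^t\ge0$ on $[0,1]$:
$$\text{minimize }\int_0^1\kappa p\,dx\quad\text{subject to}\quad\Psi(\theta):=h(\theta)+\alpha\int_0^1\psi(t(x)-\theta)\,dx\ge0\ \text{ for all }\theta\ge0.\tag{4}$$

**Proposition 1.** Problem (4) has a unique solution. For this solution, $t$ is an increasing bi-Lipschitz map onto an interval $[t_0,t_1]\subset[0,\theta_{\max}]$, and $\Psi\ge0$ on $\mathbb R$. There is a finite measure $\mu$, carried by the zeros of $\Psi$, such that
$$\kappa(x)=\int_{\theta\ge t(x)}\frac{\mu(d\theta)}{e^\theta+p(x)}\qquad(0\le x\le1).\tag{5}$$
It is the sum of a measure $\mu_0$ with bounded density on $[t_0,t_1]$ and an atom of mass $a>0$ at a point $\theta_*\in[t_1,\theta_{\max}]$.

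*Proof:* See Appendix B.

From now on, $p,t,\Psi,\mu$ denote these objects.

**Definition 3.** The system is *layered* if $\mu_0\ne0$. It is *hardened* if $\Psi>0$ on $[t_0,t_1]$.

In a layered system, a continuum of constraints is active. Otherwise, (5) gives the water-filling rule $p=aE/\sigma^2-e^{\theta_*}$. The only case outside Definition 3 is the borderline one, in which this rule meets a further constraint with equality.

**Proposition 2.** If $E_{\max}/E_{\min}\ge1+\beta$, the system is layered, whatever the load. There is $\rho_0(\alpha,\beta)>1$ such that it is hardened whenever $E_{\max}/E_{\min}\le\rho_0$.

*Proof:* See Appendix C.

For the value $\beta=6.48$ used in [1], the first condition holds as soon as the energies span $8.8$ dB.

## VI. Signaling and Excess Power

Let $\bar t_j=t(j/K)$ and $\bar q_j=p(j/K)$. The total power of this rank-based allocation is $\bar P=\sum_j\kappa(U_{(j)})\bar q_j$.

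**Theorem 1.** Under (A1)–(A3), typically $|P^{\rm opt}-\bar P|\le C$. In particular, $P^{\rm opt}/K\to\int_0^1\kappa p\,dx$ in probability.

**Theorem 2.** Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following hold for all large $K$ and all integers $b\ge0$.

1. In every case,
$$c\sqrt K\,2^{-b}-C\le\Delta_K(b)\le C\sqrt K\,(1+b)^{-3/2}+C.$$
2. If the system is layered, then $\Delta_K(b)\ge c\sqrt K\,(1+b)^{-3/2}-C$.
3. If the system is hardened, then $\Delta_K(b)\le C\sqrt K\,2^{-b}+C$.

The upper bounds are attained with a rule that is common to all users and depends only on $E_k$, $\|\mathbf g_k\|$ and the message. The lower bounds remain true if every user knows all codes and all shapes.

**Corollary 1.** For every sufficiently large constant $\Delta$, the least $b$ with $\Delta_K(b)\le\Delta$ is $\Theta(K^{1/3})$ in a layered system, and $\frac12\log_2K+O(1)$ in a hardened one.

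The optimum differs from both allocations that [1] gives for this receiver. The first has equal received powers. It satisfies the constraints in (4) but is not the minimizer, so it loses a power of order $K$. The second, given for MMSE with cancellation, tends to $\beta e^{\alpha\tau x}$. It violates (4): its constraint function vanishes at $0$ and has derivative $1-e^{-\theta}+\tau^{-1}\log(1-\tau(1-e^{-\theta}))<0$ on $(0,\alpha\tau)$.

## VII. Power Allocation in the Finite System

### A. Uniform estimates

Let $i(\theta)=\#\{j:\bar t_j\le\theta\}$. Comparing a monotone sum with its integral gives, uniformly in $\theta$,
$$Nh(\theta)+\sum_j\psi(\bar t_j-\theta)=N\Psi(\theta)+O(1).\tag{6}$$
We measure the distance from a set $S$ of ranks to $[i]$, for $0\le i\le K$, by
$$\iota(S,i)=\frac1N\sum_{j\in S\triangle[i]}|j-i|\ \ge\ \frac{|S\triangle[i]|^2-1}{4N}.\tag{7}$$
Let $F_K$ be the empirical distribution function of the $U_k$.

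**Lemma 2.** Typically:

- **(R1)** $\sup_x|F_K(x)-x|\le C/\sqrt K$.
- **(R2)** $\|\mathbf G\|\le C_0$, and $\frac12\le\|\mathbf g_j\|^2\le2$ for all $j$.
- **(R3)** $\sum_{j<j'\text{ in }S}|\mathbf g_j^H\mathbf g_{j'}|^2\le C|S|(|S|+\log K)/N$ for all $S$.
- **(R4)** $\sum_j\big(|\log\|\mathbf g_j\|^2|-\bar t_j/2\big)_+\le C$.

**Lemma 3.** Typically, for all $\mathbf y\in[0,Q]^K$, all $S$ and all $i$,
$$|f(\mathbf y)-\bar f(\mathbf y)|\le C\big(1+\sqrt{\iota(S,i)}+\|\mathbf y-\bar{\mathbf q}_S\|\big).$$

**Lemma 4.** For $\mathbf u\in\mathcal U$, put $\bar u=\langle\mathbf 1,\mathbf u\rangle$, $\theta=-\log\bar u$ and $\omega=\max_n|u_n-\bar u|$. Typically, for all $\mathbf u\in\mathcal U$ and all $S$,
$$W(\bar{\mathbf q}_S,\mathbf u)-R|S|\ge c\big(N\Psi(\theta)+N\omega^2+\iota(S,i(\theta))\big)-C.$$

*Proofs:* See Appendices D, E and F.

The random error in a constraint grows like $\sqrt\iota$, while its slack grows like $\iota$. This is why all $2^K$ constraints can be handled at a bounded cost.

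### B. A sufficient condition

For a perturbation $\boldsymbol\delta$ of the logarithmic levels, define
$$Y_{\boldsymbol\delta}(\theta)=\sum_{j\le i(\theta)}\varphi'(\bar t_j-\theta)\,\delta_j.$$

**Proposition 3.** Fix $\Lambda\ge1$. There are constants $A,A',C$ such that, for large $K$, the conclusions of Lemmas 2–4 imply the following. Suppose that $1\le s\le\Lambda\sqrt K$ and
$$\max_j|\delta_j|\le\Lambda/\sqrt K,\qquad|Y_{\boldsymbol\delta}(\theta)|\le s+\Lambda\sqrt{N\Psi(\theta)}\quad\text{for all }\theta\ge0.\tag{8}$$
Put $\eta=\sqrt{s/K}$ and
$$q_j=\max\Big\{\bar q_j\exp\big(\delta_j+\eta\mathbf 1\{U_{(j)}\le2A\eta\}\big),\ \beta e^{A'\eta}/\|\mathbf g_j\|^2\Big\}.\tag{9}$$
Then $\mathbf q$ is feasible and $P(\mathbf q)\le\bar P+Cs$.

*Proof:* See Appendix G.

A user that knows the number $\bar t_j+\delta_j$ can evaluate (9) without knowing its rank.

### C. A necessary condition

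For any $\mathbf q$, let $\tilde q_j=\min(q_j,Q)$ and
$$\Phi(\theta)=Nh(\theta)+\sum_{j\le i(\theta)}\big[\log(1+\tilde q_je^{-\theta})-R\big].$$

**Proposition 4.** Typically, every feasible $\mathbf q$ satisfies
$$c\|\tilde{\mathbf q}-\bar{\mathbf q}\|^2+\int|\Phi|\,d\mu\le P(\mathbf q)-\bar P+C.$$

*Proof:* Put $V=\|\tilde{\mathbf q}-\bar{\mathbf q}\|^2$. Since $\bar q_j\le Q/e$, at most $CV$ users have $q_j>Q$. For $\theta\in[0,\theta_{\max}]$, let $S$ be $[i(\theta)]$ without these users. Then $\|\mathbf q_S-\bar{\mathbf q}_{[i(\theta)]}\|^2\le CV$, and the omitted terms of $\Phi(\theta)$ are positive. By Lemma 3 and (2),
$$\Phi(\theta)\ge W(\mathbf q_S,e^{-\theta}\mathbf 1)-R|S|\ge\bar f(\mathbf q_S)-f(\mathbf q_S)\ge-C(1+\sqrt V).\tag{10}$$
At a zero of $\Psi$, (6) and the strong concavity of the logarithm give
$$\Phi(\theta)\le C+\sum_{j\le i(\theta)}\Big[\frac{\tilde q_j-\bar q_j}{e^\theta+\bar q_j}-c(\tilde q_j-\bar q_j)^2\Big].$$
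Integrate against $\mu$, using (5) and $i(\theta_*)=K$, and then apply (R1):
$$\int\Phi\,d\mu+cV\le C+\sum_j\kappa(j/K)(\tilde q_j-\bar q_j)\le P(\mathbf q)-\bar P+C(1+\sqrt V).$$
By (10), $|\Phi|\le\Phi+C(1+\sqrt V)$. The terms in $\sqrt V$ are absorbed by $cV/2+C$. ∎

*Proof of Theorem 1:* Proposition 3 with $\boldsymbol\delta=0$ and $s=1$ gives $P^{\rm opt}\le\bar P+C$. Proposition 4 gives $P^{\rm opt}\ge\bar P-C$. The limit follows from (R1). ∎

## VIII. Broadcast Schemes

We now prove the upper bounds of Theorem 2. In each scheme, a user computes a provisional logarithmic level, written $\bar t_j+\delta_j$, and then applies (9). We work on an event of probability at least $1-\varepsilon/2$ on which Lemmas 2–4 hold. It suffices to verify (8).

### A. The general scheme

Let $1\le m\le K^{1/3}$. Cut $[0,1]$ into $m$ equal cells, with left endpoints $x_l=l/m$, $0\le l<m$. Put $\mathcal E(x)=\sqrt{Km}\,(F_K(x)-x)$. Let $z_l$ be an integer nearest to $\mathcal E(x_l)$, and let
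$$n_l=\Big\lceil1+\sup_{x_l\le x\le x_l+1/m}|\mathcal E(x)-\mathcal E(x_l)|\Big\rceil.$$
The number of users in a cell has mean $K/m$ and variance at most $K/m$. The DKW inequality, applied conditionally on this number, gives $\mathbb En_l^2\le C$. Hence there is an integer constant $C_2$ such that $\sum_ln_l^2\le C_2m$ with probability at least $1-\varepsilon/2$. We assume this below.

Cell $l$ is cut into $n_l$ equal subcells. The message consists of the $n_l$, the $z_l$, and one sign per subcell. There are at most $2^{C_2m}$ sequences $(n_l)$. Since $z_0=0$ and $|z_{l+1}-z_l|\le n_l$, each allows at most $3^{C_2m}$ sequences $(z_l)$ and $2^{C_2m}$ sign patterns. Thus $4C_2m$ bits suffice.

Extend $t$ by constants outside $[0,1]$, and let $\lambda$ be its Lipschitz constant. A user with quantile $U$ in cell $l$ takes the provisional level
$$t\Big(U+\frac{z_l}{\sqrt{Km}}\Big)\pm\frac{2\lambda n_l}{\sqrt{Km}},$$
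with the sign of its subcell. The argument of $t$ is within $n_l/\sqrt{Km}$ of $F_K(U)=j/K$. Therefore $\delta_j$ has the sign of the subcell, and
$$|\delta_j|\le3\lambda n_l/\sqrt{Km}\le C/\sqrt K.$$

A subcell has length $1/(mn_l)\ge c/\sqrt K$. By (R1), it contains at most $CK/(mn_l)$ users. The sum of the $|\delta_j|$ over a subcell is therefore at most $C\sqrt K\,m^{-3/2}$.

The base station chooses the signs from left to right, each one opposite to the sum of the errors accumulated so far. By induction,
$$\max_i\Big|\sum_{j\le i}\delta_j\Big|\le C\sqrt K\,m^{-3/2}.$$
The weights $\varphi'(\bar t_j-\theta)$ are monotone in $j$ and lie in $[0,1]$. Summation by parts then gives (8) with $s=1+C\sqrt K\,m^{-3/2}$.

For $b\ge4C_2$, take $m=\min(\lfloor b/(4C_2)\rfloor,\lfloor K^{1/3}\rfloor)$. For smaller $b$, use the level $t(U)$ and no message, following the quantile idea of [1]. Then (R1) gives (8) with $s=C\sqrt K$. Proposition 3 and Theorem 1 now yield the upper bound in part 1.

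### B. Hardened systems

Use the provisional level $t(U)+z/\sqrt K$, where $z$ is broadcast. The quantity $Y_{\boldsymbol\delta}(\theta_*)$ is affine in $z$, with slope between $c\sqrt K$ and $\sqrt K$. By (R1), it vanishes at some $z\in[-C,C]$. Rounding this value to one of $2^b$ evenly spaced points gives $|Y_{\boldsymbol\delta}(\theta_*)|\le C\sqrt K\,2^{-b}$ and $\max_j|\delta_j|\le C/\sqrt K$. There are three ranges of $\theta$.

- For $\theta<t_0$, we have $Y_{\boldsymbol\delta}(\theta)=0$.
- On $[t_0,t_1]$, we have $|Y_{\boldsymbol\delta}|\le C\sqrt K$ and $\Psi\ge c$.
- For $\theta>t_1$, we have $|Y_{\boldsymbol\delta}(\theta)-Y_{\boldsymbol\delta}(\theta_*)|\le C\sqrt K\min(1,|\theta-\theta_*|)$. Here $\Psi''\ge e^{-\theta}$, so $\Psi(\theta)\ge c\min(1,|\theta-\theta_*|)^2$.

Thus (8) holds with $s=1+C\sqrt K\,2^{-b}$, which proves part 3.

### C. Outage and incentives

One more bit makes infeasibility exponentially unlikely. Under (R2), concavity of the logarithm gives $f(v\mathbf 1_S)\ge|S|\log(1+vC_0^2)/(2C_0^2)$. A large constant level $v$ is then feasible, and the base station can order it whenever the scheme fails. Condition (R2) fails with probability at most $e^{-cN}$.

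The base station can also enforce the allocation, by discarding any packet received below its prescribed level. At the fixed rate $R$, whenever the prescribed vector is feasible, no user can then increase its delivered bits per joule by deviating.

## IX. Lower Bounds

By Proposition 4, a good rule must follow $p(U)$. Such a rule inherits the randomness of $U$, so its accumulated rate cannot be accurate. The next lemma makes this precise.

**Lemma 5.** Let $U_1,\dots,U_n$ be independent and uniform on an interval $I\subset[0,1]$. Let $\pi_k:I\to[0,Q]$ be measurable. For $\theta\in[0,\theta_{\max}]$, $y\in\mathbb R$ and $s\ge1$,
$$\Pr\Big\{\sum_k(\pi_k(U_k)-p(U_k))^2\le s,\ \Big|\sum_k\log(1+\pi_k(U_k)e^{-\theta})-y\Big|\le s\Big\}\le\frac{Cs}{|I|\sqrt n}.$$

*Proof:* Since $p$ is bi-Lipschitz, we can choose $\lambda=c|I|\le1$ so that $p(U_k)$ gives mass at most $1/4$ to every interval of length $3\lambda$. We may assume $s<\lambda\sqrt n/8$, since otherwise the bound is trivial. Call $k$ *rigid* if $\pi_k(U_k)$ gives mass at least $3/4$ to some interval of length $\lambda$.

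Suppose that at least half the users are not rigid. The derivative of $v\mapsto\log(1+ve^{-\theta})$ is bounded below on $[0,Q]$, so Fact 4 gives the claim.

Otherwise, at least half are rigid. Each rigid user has $|\pi_k(U_k)-p(U_k)|\ge\lambda$ with probability at least $1/2$. The number of users for which this occurs has mean at least $n/4$ and variance at most $n$. On the event in question, this number is at most $s/\lambda^2\le s^2/\lambda^2<n/64$. Chebyshev's inequality bounds the probability by $C/n$, which suffices. ∎

Consider a $b$-bit scheme that achieves excess $\Delta$. Apply Theorem 1 and Proposition 4 with total failure probability $(1-\varepsilon)/2$, and put $s=C(1+\Delta)$. With probability at least $(1-\varepsilon)/2$, (R1) holds and one of the $2^b$ profiles satisfies
$$\sum_k(\tilde q_k-p(U_k))^2\le s,\qquad\int|\Phi|\,d\mu\le s.\tag{11}$$
Fix a profile and condition on all shapes and codes. Then $\tilde q_k=\pi_k(U_k)$ for fixed functions $\pi_k$, and the $U_k$ are still i.i.d. uniform. This remains true if the users know all shapes and codes.

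*Part 1.* By (11), $|\Phi(\theta_*)|\le s/a$. Lemma 5, applied to all $K$ users, bounds the probability of (11) by $Cs/\sqrt K$. A union bound over the profiles gives $s\ge c\sqrt K\,2^{-b}$.

*Part 2.* Put $m=b+1$. We may assume $m\le K^{1/3}$, since otherwise the claim is trivial. Let $\xi$ be uniform on $(0,1)$ and independent of everything else. For $0\le l\le2m$, let $\theta_l$ be the quantile of order $(l+\xi)/(2m+1)$ of the normalized measure $\mu_0$.

Under (11), the mean over $\xi$ of $\sum_l|\Phi(\theta_l)|$ is at most $Cms$. So, with probability at least $1/2$ over $\xi$, at least $m$ indices $l\in[2m]$ satisfy $|\Phi(\theta_l)|\le Cs$.

Now fix $\xi$ and put $i_l=i(\theta_l)$. Since $\mu_0$ has bounded density and $t$ is Lipschitz, $i_l-i_{l-1}\ge cK/m$. Let block $l$ consist of the users with ranks strictly between $i_{l-1}$ and $i_l$. Condition on the set of labels in each block, and on the quantiles of all users outside the blocks. The remaining quantiles are then independent. Those of block $l$ are uniform on $(U_{(i_{l-1})},U_{(i_l)})$, where $U_{(0)}=0$. By (R1), we need only consider conditionings for which all these intervals have length at least $c/m$.

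Reveal the blocks in increasing order. Given the earlier blocks, $\Phi(\theta_l)$ is a known constant plus the sum of $\log(1+\pi_k(U_k)e^{-\theta_l})$ over block $l$. Consider the event that $|\Phi(\theta_l)|\le Cs$ and that block $l$ contributes at most $s$ to the first sum in (11). By Lemma 5, its conditional probability is at most $Csm^{3/2}/\sqrt K$.

There are at most $4^m$ choices of $m$ indices. After averaging over $\xi$, the probability that a given profile satisfies (11) together with (R1) is at most $2\cdot4^m(Csm^{3/2}/\sqrt K)^m$. Summing over the profiles gives
$$\frac{1-\varepsilon}2\le\Big(\frac{8Csm^{3/2}}{\sqrt K}\Big)^m.$$
Hence $s\ge c\sqrt K\,m^{-3/2}$. This completes the proof of Theorem 2, and Corollary 1 follows at once. ∎

## X. Conclusion

Under (A1)–(A3) and joint decoding, we have located the centralized minimum power to within a bounded error. Local information alone loses a power of order $\sqrt K$. Reducing this loss to a constant takes $\Theta(K^{1/3})$ broadcast bits in a layered system, and $\frac12\log_2K+O(1)$ bits in a hardened one.

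We have not determined the best constants, the borderline case between the two regimes, or the cost of making the excess tend to zero. Fading laws with unbounded range and receivers restricted to successive cancellation are also outside the theorems.

## XI. Appendix

### A. Proof of Lemma 1

Let $\mathbf X=\mathbf G\,\mathrm{diag}(\sqrt{\mathbf y})$. Its entries are independent complex Gaussians with variances $v_{nj}=y_jd_{jn}/N$. Put $\mathbf A=(\mathbf I+\mathbf X\mathbf X^H)^{-1}$ and $\mathbf B=(\mathbf I+\mathbf X^H\mathbf X)^{-1}$. Gaussian integration by parts gives $\mathbb E[(\mathbf A\mathbf X)_{nj}\overline{X_{nj}}]=v_{nj}\mathbb E[A_{nn}B_{jj}]$. Summing over $j$, or over $n$, we obtain
$$1-\mathbb EA_{nn}=\mathbb E\Big[A_{nn}\sum_jv_{nj}B_{jj}\Big],\qquad1-\mathbb EB_{jj}=\mathbb E\Big[B_{jj}\sum_nv_{nj}A_{nn}\Big].$$

For a real diagonal matrix $\mathbf M$, the gradient of $\mathrm{tr}(\mathbf M\mathbf A)$ in $\mathbf X$ is $-2\mathbf A\mathbf M\mathbf A\mathbf X$. Its Frobenius norm is at most $\|\mathbf M\|_F$, and the same holds for $\mathbf B$. By Fact 1, both inner sums have standard deviation $O(\gamma)$, where $\gamma=\max_jy_j/N$. Since $A_{nn},B_{jj}\in[0,1]$, the numbers $u_n=\mathbb EA_{nn}$ satisfy
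$$u_n\Big(1+\sum_j\frac{v_{nj}}{1+y_j\langle\mathbf d_j,\mathbf u\rangle}\Big)=1+O(\gamma).$$
Thus $u_n\ge c$, and the gradient of $W$ in the variables $\log u_n$ has entries $O(\gamma)$ at $\mathbf u$. The Hessian in these variables is at least $\mathrm{diag}(\mathbf u)$. The minimizer $\mathbf u^*$ therefore satisfies $\|\mathbf u-\mathbf u^*\|\le C\sqrt N\gamma$, and so $|\sum_n(u_n-u_n^*)|\le C\max_jy_j$.

Apply this to $\lambda\mathbf y$ for $0<\lambda\le1$. By direct differentiation, and by (3) with the envelope theorem,
$$\lambda\frac d{d\lambda}\mathbb Ef(\lambda\mathbf y)=N-\sum_nu_n,\qquad\lambda\frac d{d\lambda}\bar f(\lambda\mathbf y)=N-\sum_nu_n^*.$$
The right sides differ by $O(\lambda)$, and both functions vanish at $\lambda=0$. Integration completes the proof. ∎

### B. Proof of Proposition 1

*Existence.* The constraints with $\theta\ge\theta_{\max}$ always hold, because $\psi\ge-R$. Consider
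$$\mathcal L(p,\mu)=\alpha\int\kappa p\,dx-\int\Psi\,d\mu$$
for $0\le p\le Q$ and for measures $\mu$ on $[0,\theta_{\max}]$ of mass at most $M$. Both sets are convex and weakly compact. The function $\mathcal L$ is convex and $L^2$-continuous in $p$, and affine and weakly continuous in $\mu$. By the minimax theorem, it has a saddle point $(p,\mu)$.

For almost every $x$, the value $p(x)$ minimizes
$$v\mapsto\kappa(x)v-\int\psi(\log(v/\beta)-\theta)\,\mu(d\theta).\tag{12}$$
Hence $t(x)\le\theta_{\max}$. At $v=\beta e^r$, the right and left derivatives of (12) are $\kappa(x)-\Gamma(r)$ and $\kappa(x)-\Gamma(r-)$, where
$$\Gamma(r)=\int_{\theta>r}\frac{\mu(d\theta)}{e^\theta+\beta e^r}.$$

Suppose that $\min\Psi<0$. Then $\mu$ has mass $M$ and is carried by the minimizers of $\Psi$. The smallest minimizer exceeds $t(x)$ on a set of positive measure. On this set, $\kappa(x)\ge\Gamma(t(x))\ge M/(e^{\theta_{\max}}+Q)$, which is false for large $M$. Fix such an $M$. Then $p$ satisfies the constraints and $\mu$ is carried by the zeros of $\Psi$. The inequality $\Psi(0)\ge0$ forces $t\ge0$, so $\Psi=h\ge0$ on the negative axis. Moreover,
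$$\Gamma(t(x))\le\kappa(x)\le\Gamma(t(x)-).\tag{13}$$

*Regularity.* For $0\le r<r'\le\theta_{\max}$, we have $\Gamma(r'-)\le e^{-c(r'-r)}\Gamma(r)$. By (13), $t(x)<t(x')$ thus implies $\kappa(x')\le e^{-c(t(x')-t(x))}\kappa(x)$. Hence $t$ has a nondecreasing Lipschitz version, for which (13) holds everywhere.

Let $x<x'$, $I=[t(x),t(x')]$ and $r=|I|$. If $\mu(I)=0$, then (13) gives $\kappa(x)-\kappa(x')\le Cr$, so $x'-x\le Cr$. Otherwise, $I$ contains a zero $\theta$ of $\Psi$. The function $\psi(v)-\tau\min(v,0)$ has a Lipschitz derivative. For $2r<\rho\le2r+1$, this gives
$$0\le\Psi(\theta+\rho)+\Psi(\theta-\rho)-2\Psi(\theta)\le C\rho^2-\alpha\tau(\rho-r)(x'-x).$$
Letting $\rho\downarrow2r$ gives $x'-x\le Cr$ again. So $t$ is bi-Lipschitz.

*The multiplier.* By (13) and right continuity, $\Gamma=\kappa\circ t^{-1}$ on $[t_0,t_1)$. This function is Lipschitz, and $\mu((r,r'])\le C(\Gamma(r)-\Gamma(r'))$. Hence $\mu$ has bounded density on $(t_0,t_1)$. Since $\Gamma(t_1-)=\kappa(1)>0$, it also charges $[t_1,\theta_{\max}]$. There $\Psi$ is strictly convex and nonnegative, so it has a single zero $\theta_*$. Discarding the part of $\mu$ on $[0,t_0]$ gives (5).

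*Optimality.* Let $p$ be any function that satisfies the constraints, and satisfies (5) for a measure carried by the zeros of its $\Psi$. Then $p(x)$ minimizes (12) over $v\ge0$. It is the only minimizer, since $\Gamma$ decreases strictly wherever it is positive. For any competitor $p'$ satisfying the constraints,
$$\alpha\int\kappa p'\ge\mathcal L(p',\mu)\ge\mathcal L(p,\mu)=\alpha\int\kappa p,$$
with equality only if $p'=p$ almost everywhere. ∎

### C. Proof of Proposition 2

If $\mu_0=0$, then $\kappa=a/(e^{\theta_*}+p)$ with $\beta\le p\le\beta e^{\theta_*}$. This forces $E_{\max}/E_{\min}<1+\beta$, and proves the first claim.

For the second, put $\bar E=\exp\mathbb E\log E_k$ and $r=\mathbb E[\bar E/E_k]\in[1,E_{\max}/E_{\min}]$. If $r<1+\beta$, the equation
$$1-e^{-\theta}=\alpha\Big(1-\frac{re^{h(\theta)/\alpha}}{1+\beta}\Big)$$
has a unique positive root $\theta_*$, which is continuous in $r$. Define $p$ by
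$$1+p(x)e^{-\theta_*}=(1+\beta)e^{-h(\theta_*)/\alpha}D^{-1}(x)/\bar E.$$
When $p>0$, the function $\chi(\theta)=h(\theta)+\alpha\int[\log(1+pe^{-\theta})-R]\,dx$ is strictly convex. By construction, $\chi(\theta_*)=\chi'(\theta_*)=0$.

For constant energy, these formulas give a positive constant $p=\beta e^{t^+}$ with $t^+<\theta_*$. Also $t^+>0$, because $\chi(0)>0$. As $E_{\max}/E_{\min}\to1$, the function $t$ tends uniformly to $t^+$. For a ratio close to one, we therefore have $0<t_0\le t_1<\theta_*$. The function $\Psi$ then equals $h$ below $t_0$, is close to $h(t^+)>0$ on $[t_0,t_1]$, and equals $\chi\ge0$ above $t_1$. Equation (5) holds with a single atom at $\theta_*$. By the last step of Appendix B, $p$ solves (4), and the system is hardened. ∎

### D. Proof of Lemma 2

(R1) is the DKW inequality. Given the shapes, $\mathbf G$ has independent Gaussian entries of variance at most $L/N$. The standard norm bound [15, Thm. 4.4.5] and Bernstein's inequality show that (R2) fails with probability at most $e^{-cN}$.

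For (R3), fix $S$ of size $n$ and reveal its columns in order. Suppose that the earlier columns form a matrix of norm at most $C_0$. Then $X_{j'}=N\sum_{j\in S,\,j<j'}|\mathbf g_j^H\mathbf g_{j'}|^2$ is conditionally a sum of at most $n$ independent exponential variables with means at most $LC_0^2$. Hence
$$\mathbb E\Big[\exp\Big(\sum_{j'\in S}\frac{X_{j'}}{2LC_0^2}\Big)\mathbf 1\{\|\mathbf G\|\le C_0\}\Big]\le2^{n^2}.$$
On $\{\|\mathbf G\|\le C_0\}$, the exponent exceeds $n^2+2n\log K$ with probability at most $K^{-2n}$. A union bound over $S$ proves (R3).

For (R4), put $Z_j=2\,|\|\mathbf g_j\|^2-1|$, which bounds $|\log\|\mathbf g_j\|^2|$ under (R2). These variables have a common law, with $\mathbb EZ_j^2\le4L/N$. Since $\bar t_j\ge cj/K$,
$$\mathbb E\sum_j(Z_j-\bar t_j/2)_+\le CK\,\mathbb EZ_1^2\le C.$$
Markov's inequality concludes. ∎

### E. Proof of Lemma 3

Condition on the shapes. Define $\tilde f$ like $f$, with $\mathbf G$ replaced by its Frobenius projection onto the convex set $\{\|\mathbf M\|\le C_0\}$. Under (R2), $\tilde f=f$. Both functions lie between $0$ and $Q\|\mathbf G\|_F^2$, so their means differ by $o(1)$, uniformly in $\mathbf y$. By Lemma 1, it suffices to bound $X(\mathbf y)=\tilde f(\mathbf y)-\mathbb E\tilde f(\mathbf y)$.

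With $\mathbf Y=\mathrm{diag}(\mathbf y)$, the gradient of $\log\det(\mathbf I+\mathbf M\mathbf Y\mathbf M^H)$ in $\mathbf M$ is $2(\mathbf I+\mathbf M\mathbf Y\mathbf M^H)^{-1}\mathbf M\mathbf Y$. For $\|\mathbf M\|\le C_0$, this gradient is a $C$-Lipschitz function of $\mathbf y$ in Frobenius norm. The projection is $1$-Lipschitz, so Fact 1 gives
$$\|X(\mathbf y)-X(\mathbf y')\|_{\psi_2}\le C\|\mathbf y-\mathbf y'\|/\sqrt N.$$

For $\rho\ge1$, let $T_\rho$ be the set of $\mathbf y\in[0,Q]^K$ such that $\iota(S,i)\le\rho^2$ and $\|\mathbf y-\bar{\mathbf q}_S\|\le\rho$ for some $S$ and $i$. Put $\nu=\rho\sqrt N$. For $\mathbf y\in T_\rho$,
$$\boldsymbol\xi\cdot\mathbf y\le\max_i\sum_{j\le i}\bar q_j\xi_j+\rho\|\boldsymbol\xi\|+Q\nu+Q\max_iH_i,\qquad H_i=\sum_j\Big(|\xi_j|-\frac{|j-i|}\nu\Big)_+.$$
The first term has mean $O(\sqrt N)$ by Doob's inequality, and the second has mean $O(\nu)$. Since $\mathbb E\exp((|\xi_j|-v)_+)\le1+Ce^{-v}$, we have $\log\mathbb Ee^{H_i}\le C\nu$. Hence $\mathbb E\max_iH_i\le C\nu+\log(K+1)$, and so $\mathbb E\sup_{T_\rho}\boldsymbol\xi\cdot\mathbf y\le C\rho\sqrt N$.

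Also $\|\mathbf y\|\le Q\sqrt K$ on $T_\rho$. For $v\ge1$, Fact 2 gives $\sup_{T_\rho}|X|\le Cv\rho$, except with probability $2e^{-v^2\rho^2}$. Take $v$ large and sum over $\rho=1,2,4,\dots$ ∎

### F. Proof of Lemma 4

Put $\theta_j=-\log\langle\mathbf d_j,\mathbf u\rangle$, so that $|\theta_j-\theta|\le C\omega$, and put $i=i(\theta)$. Then $W(\bar{\mathbf q}_S,\mathbf u)-R|S|=I_1+I_2$, where
$$I_1=\sum_nh(-\log u_n)+\sum_j\psi(\bar t_j-\theta_j),\qquad I_2=\sum_{j\in S}\varphi(\bar t_j-\theta_j)_++\sum_{j\notin S}\big(-\varphi(\bar t_j-\theta_j)\big)_+.$$

*The term $I_2$.* Since $t$ is bi-Lipschitz, each $j\in S\triangle[i]$ contributes at least $c(|j-i|-r)_+/N$, with $r=1+CN\omega$. The indices with $|j-i|\le2r$ contribute at most $Cr^2/N$ to $\iota(S,i)$. Hence
$$I_2\ge0,\qquad I_2\ge c\,\iota(S,i)-CN\omega^2-C.\tag{14}$$

*The mean of $I_1$.* Fix $\mathbf u$ and average over the shapes. By (6) and $\mathbb Ed_{1n}=1$,
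$$\mathbb EI_1=N\,\mathbb E\Psi(\theta_1)+N\,\mathbb E\Big[\frac1N\sum_nd_{1n}h(-\log u_n)-h(\theta_1)\Big]+O(1).$$
The function $v\mapsto h(-\log v)$ has second derivative at least $1$ on $(0,1]$, and the weights $d_{1n}/N$ sum to one. The bracket is thus at least half the variance of $\mathbf u$ under these weights. By (1), its mean is at least
$$\frac1{4LN^2}\sum_{n,n'}(u_n-u_{n'})^2\ge c\,\omega^2.$$
For the last step, Parseval's identity bounds the oscillation of the trigonometric polynomial $1/u_n$ by $C$ times its standard deviation, and $v\mapsto1/v$ is bi-Lipschitz on its range.

*The fluctuation of $I_1$.* Write $\langle\mathbf d_j,\mathbf u\rangle=\bar u+\hat{\mathbf d}_j\cdot\hat{\mathbf u}$. Here $\hat{\mathbf d}_j\in\mathbb R^{2L-2}$ is the bounded vector of nonconstant Fourier coefficients of $\mathbf d_j$, and $\|\hat{\mathbf u}\|\le C\omega$. Then
$$\psi(\bar t_j-\theta_j)-\psi(\bar t_j-\theta)=\int_0^1\gamma_j(\bar u+r\hat{\mathbf d}_j\cdot\hat{\mathbf u})\,\hat{\mathbf d}_j\cdot\hat{\mathbf u}\,dr,\qquad\gamma_j(v)=\frac{\mathbf 1\{v<\beta/\bar q_j\}}{v+1/\bar q_j}\in[0,Q].$$
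Write $\gamma_j=\int_0^Q\mathbf 1\{\gamma_j>\lambda\}\,d\lambda$. Each resulting event says that the point $(\hat{\mathbf d}_j,1/\bar q_j)$ lies in an intersection of two half-spaces that do not depend on $j$. Such sets have bounded VC dimension. Apply Fact 3 to each coordinate of $\hat{\mathbf d}_j$, and then Markov's inequality. Typically, $|I_1-\mathbb EI_1|\le C\sqrt N\omega$ for all $\mathbf u\in\mathcal U$. Therefore
$$I_1\ge N\,\mathbb E\Psi(\theta_1)+cN\omega^2-C.\tag{15}$$

*Conclusion.* Since $t^{-1}$ is Lipschitz, $\Psi'$ is locally Lipschitz. As $\Psi\ge0$ on $\mathbb R$, it follows that $\Psi'^2\le C\Psi$ on bounded sets, so $\sqrt\Psi$ is Lipschitz there. Thus
$$\Psi(\theta_1)\ge0,\qquad\Psi(\theta_1)\ge\Psi(\theta)/2-C\omega^2.\tag{16}$$
In each of (14) and (16), take a convex combination of the two bounds, with a small weight on the second. The negative terms in $N\omega^2$ are then absorbed by (15). ∎

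### G. Proof of Proposition 3

Let $q_j^0=\bar q_je^{\delta_j}$. Since $K^{-1/2}\le\eta\le CK^{-1/4}$, we have $\beta/2\le q_j^0\le q_j\le Q$ for large $K$.

*Approximate feasibility.* Fix $S$, and let $\mathbf u\in\mathcal U$ minimize $W(\mathbf q_S^0,\cdot)$. Use the notation of Appendix F, with $\iota=\iota(S,i(\theta))$. By convexity of $\varphi$ and (7),
$$W(\mathbf q_S^0,\mathbf u)-W(\bar{\mathbf q}_S,\mathbf u)\ge\sum_{j\in S}\varphi'(\bar t_j-\theta_j)\delta_j\ge Y_{\boldsymbol\delta}(\theta)-C(\omega\sqrt N+\sqrt\iota+1).$$
Also $\|\mathbf q^0-\bar{\mathbf q}\|\le C$. Lemmas 3 and 4 and hypothesis (8) give
$$f(\mathbf q_S^0)-R|S|\ge c(N\Psi(\theta)+N\omega^2+\iota)-s-C\big(1+\sqrt{N\Psi(\theta)}+\omega\sqrt N+\sqrt\iota\big)\ge c_1\iota-C_1s.\tag{17}$$
The constants $c_1,C_1$ do not depend on $A$ or $A'$.

*Exact feasibility.* Let $r=\lceil A\eta K\rceil$. For large $A$, (R1) gives $U_{(r)}\le2A\eta$. So the first $r$ users raise their logarithmic level by at least $\eta$. There are three cases.

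1. *$S$ contains at least half of $[r]$.* By (R2), $\partial f/\partial\log y_j\ge\beta/(4(1+QC_0^2))$ when $\mathbf y\in[0,Q]^K$ and $y_j\ge\beta/2$. Passing from $\mathbf q^0$ to $\mathbf q$ thus gains at least $c\eta r\ge cAs$. This exceeds $C_1s$ for large $A$.

2. *$|S|\ge r$, and $S$ misses more than half of $[r]$.* Then $|S\triangle[i]|\ge r/2$ for every $i$. By (7), $\iota\ge cA^2s$, so (17) is nonnegative for large $A$. Raising the powers preserves the constraint.

3. *$|S|<r$.* Put $v=\beta e^{A'\eta}$, which is at most $2\beta$ for large $K$. Let $\mathbf I+\mathbf M$ be the Gram matrix of the vectors $\mathbf g_j/\|\mathbf g_j\|$, $j\in S$. Then $\mathrm{tr}\,\mathbf M=0$, and $\|\mathbf M\|_F^2\le CA\eta|S|$ by (R2) and (R3). A second-order expansion in each eigenvalue gives
$$f(\mathbf q_S)\ge\log\det(\mathbf I+v(\mathbf I+\mathbf M))\ge|S|\log(1+v)-\frac{v^2}2\|\mathbf M\|_F^2\ge|S|(R+\tau A'\eta-CA\eta).$$
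Having fixed $A$, choose $A'\ge CA/\tau$.

Thus (2) holds for every $S$.

*Cost.* By (5), $\kappa(j/K)\bar q_j=\int_{\theta\ge\bar t_j}\varphi'(\bar t_j-\theta)\,d\mu$. Using (R1), (8) and the fact that $\mu$ is carried by the zeros of $\Psi$,
$$P(\mathbf q^0)-\bar P=\sum_j\kappa(j/K)\bar q_j\delta_j+O(1)=\int Y_{\boldsymbol\delta}\,d\mu+O(1)\le Cs.$$
Finally, by (9),
$$P(\mathbf q)-P(\mathbf q^0)\le C\eta\,\#\{j:U_{(j)}\le2A\eta\}+C\sum_j\big(C\eta+|\log\|\mathbf g_j\|^2|-\bar t_j\big)_+.$$
By (R1), (R4) and $\bar t_j\ge cj/K$, the right side is at most $CK\eta^2+C\le Cs$. ∎
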